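# On a Cube-Root Law for the Number of Switches in Time-Optimal Rest-to-Rest Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one oscillatory Jordan block dominates, a Pontryagin extremal with a fixed generic adjoint vector switches at a positive rate. We ask whether this remains true when the endpoints are prescribed instead, as two distant equilibria. Consider a controllable single-input linear system with characteristic polynomial $\lambda^r(\lambda^2+\omega^2)^{r+d}$, where $r,d\ge1$. We prove that the number of switches in a time-optimal rest-to-rest maneuver of duration $T$ is asymptotic to $(\omega T)^{1/3}$ times an explicit periodic function, provided that $\omega T$ stays away from finitely many phases modulo $2\pi$. An example shows that the phase restriction cannot be dropped. For $d=1$ we extend the law to any number of rationally independent frequencies, each of multiplicity $r+1$. Adding higher frequencies lowers the constant. The results apply to robust maneuvers of a velocity-limited crane.

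## I. Introduction

The number of switches of a bang-bang control is the number of reversals that the actuator must perform. It also fixes the dimension of the problem faced by a switching-time solver. It is therefore useful to know how this number grows with the duration of a maneuver.

Consider
$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\quad |u|\le 1,\tag{1}$$
with $(A,b)$ controllable. A time-optimal control is the sign of a switching function $m(t)=p^\top e^{-At}b$, where $p\neq0$. The number of switches grows at most linearly with the horizon $T$ [3].

Dalin, Ovseevich and Margaliot [1], extending [2], fix $p$ and let $T\to\infty$. They select the dominant terms of $m$ by real part and then by Jordan degree. Under nondegeneracy conditions, they bound the switching density from below using the mean motion of these terms. Suppose in particular that
$$\det(\lambda I-A)=\lambda^r\prod_{j=1}^q(\lambda^2+\omega_j^2)^{r+d},\qquad r,d\ge1,\quad 0<\omega_1<\dots<\omega_q. \tag{2}$$
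For $q=1$ and generic $p$, the oscillatory block dominates the nilpotent one, and the count is asymptotic to $\omega_1T/\pi$ [1, Remark 1].

In applications one prescribes the endpoints, and $p$ then varies with $T$. We ask: *does the time-optimal control between two distant equilibria switch at the rate of the dominant block?* Let $N(T)$ be its number of switches when the minimal time is $T$.

Two neighboring cases with simple oscillatory modes have been solved. For one integrator and one oscillator, $N(T)$ grows linearly, apart from isolated horizons [4]. For a double integrator and one oscillator, $N(T)\le3$; see [5] and its references. Repeated modes, as in (2), arise when a maneuver must be insensitive to errors in the frequencies [6], [7]. Stein and Singh [8] computed such maneuvers for a crane and followed the changes in their switching structure. We know of no earlier asymptotic count for (2).

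The answer is negative, and the correct order is $T^{1/3}$. Our contributions are as follows.

First, let $q=1$, let $r,d\geq1$ be arbitrary, and put $a=|\sin((\omega_1T+d\pi)/2)|$. If $a$ stays away from an explicit finite set, then
$$N(T)\sim K\left(\frac{9\,\omega_1T}{8\pi(d-1+a)^2}\right)^{1/3}.$$
Here $K=1$ unless $r$ and $d$ are both even. In that case $K$ is also explicit (Theorem 2).

Second, let $d=1$ and let the frequencies be rationally independent. If $a$ stays away from $0$, the same formula holds with $K$ replaced by a torus average $\Gamma$, and $\Gamma<1$ when $q\ge2$ (Theorem 1).

The exponent has a simple explanation. The vibration excited at each end of the maneuver is cancelled by short reversed pulses of fixed total length. Using $k$ pulses causes a loss of order $k^{-2}$ from their width, and a loss of order $k/T$ from their distance to the endpoint. The two balance when $k$ is of order $T^{1/3}$.

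Section II reviews the underlying moment problem. Section III contains the results and their proofs, Section IV treats the crane, and Section V concludes. One integral is evaluated in the Appendix.

We write $x_\pm=\max(\pm x,0)$, $|I|$ for the Lebesgue measure of a set, and $\|G\|$ for the maximum of $|G|$ on $[-1,1]$. The Chebyshev polynomials are $\mathsf T_k$ and $\mathsf U_k$, with $\mathsf U_{-1}=0$. Positive constants $c,C$ may change from line to line but do not depend on $T$. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Preliminaries

### A. The moment problem

We recall the classical duality between bounded controls and $L^1$ approximation [9]. Assume (2), and take the time interval to be $[-H,H]$, with $T=2H$. By controllability, the functions $p^\top e^{-At}b$ form the space $\mathcal E$ of all
$$f(t)=f_0(t)+\sum_j\operatorname{Re}\big(f_j(t)e^{i\omega_jt}\big),$$
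where $f_0$ is a real polynomial of degree less than $r$ and the other $f_j$ are complex polynomials of degree less than $r+d$.

Let $\ell(f)$ be the coefficient of $t^{r-1}$ in $f_0$, and let $\mathcal E_0=\ker\ell$. Then $\ell(p^\top e^{-At}b)=p^\top v$ for a vector $v$ spanning $\ker A$. The equilibria are the multiples of $v$, so by translation and a change of sign it suffices to steer $0$ to $Lv$ with $L>0$. A control does so exactly when $\int fu\,dt=L\ell(f)$ for all $f\in\mathcal E$.

Let $m$ attain
$$L(T):=\min\Big\{\int_{-H}^H|f|\,dt:\ f\in\mathcal E,\ \ell(f)=1\Big\}.$$
Since $m$ has finitely many zeros in $[-H,H]$, differentiation shows that $\operatorname{sgn}m$ is orthogonal to $\mathcal E_0$. It therefore steers $0$ to $L(T)v$. Any admissible control reaching $Lv$ in time $T$ satisfies $L=\int mu\le L(T)$, with equality only for $u=\operatorname{sgn}m$.

The function $L(T)$ is continuous and strictly increasing, and $L(0+)=0$. By (F2) below, $L(T)\asymp T^r$ for $T\ge1$. Thus every distance corresponds to one minimal time $T$, and $N(T)$ is the number of sign changes of $m$.

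Averaging $m(t)$ with $(-1)^{r-1}m(-t)$, we may assume that
$$m(-t)=(-1)^{r-1}m(t).$$

### B. Standard facts

**(F1)** A nonzero $f\in\mathcal E$ has at most $C(1+|I|)$ zeros in an interval $I$ [3].

**(F2)** If $I$ is an interval with $|I|\ge1$, then $\sum_{j=0}^q\int_I|f_j|\le C\int_I|f|$. This follows from equivalence of norms on a unit interval and translation invariance.

**(F3)** Put $U=\mathsf U_{r-1}/r$ and $\sigma=\operatorname{sgn}U$. Then $\|U\|=U(1)=1$. With $s_k=\cos(k\pi/r)$, the zeros of $U$ are $s_1,\dots,s_{r-1}$, and they are simple. On $[-1,1]$, the function $\sigma$ is orthogonal to all polynomials of degree at most $r-2$ [10]. For even $r$, $|U'(0)|=1$.

**(F4)** If $\omega_1=1,\omega_2,\dots,\omega_q$ are rationally independent, then the flow $(\omega_jt)_{j\ge1}$ and the sequence $(2\pi k\omega_j)_{j\ge2}$ are equidistributed modulo $2\pi$, uniformly under translations. This is the Kronecker–Weyl theorem.

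### C. Rescaling

In the proofs we choose the time unit so that $\omega_1=1$, and put $s=t/H$. Polynomials denoted by capital letters, and $\sigma$, are evaluated at $s$. Rescaling in this way and averaging over the fast phases is familiar from the theory of limit shapes of reachable sets [11].

Multiply $m$ by a positive constant so that $m-U\in\mathcal E_0$, and write
$$m=P+\sum_j\operatorname{Re}(F_je^{i\omega_jt}).$$
Division by $U$ gives $P=U+Q$ and $F_j=-US_j+R_j$, where $\deg S_j\le d$ and $\deg Q,\deg R_j\le r-2$. Hence
$$m=UM+h,\qquad M=1-\sum_j\operatorname{Re}(S_je^{i\omega_jt}),\qquad h=Q+\sum_j\operatorname{Re}(R_je^{i\omega_jt}).$$
The symmetry of $m$ gives $S_j(-s)=\overline{S_j(s)}$ for real $s$. Put $\beta=\|Q\|+\sum_j\|R_j\|$, so $\beta=0$ when $r=1$. Since $\int|m|\le\int|U|\le2H$, (F2) shows that $\beta$ and the $\|S_j\|$ are bounded.

Define
$$D=\{t\in(-H,H):\sigma m<0\},\qquad d\mu=|U|\,1_D\,dt,\qquad Y=\int(1-s^2)\,d\mu .$$
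The set $D$ is symmetric about $0$, and we call its components *pulses*. The optimal control is $\sigma(1-2\cdot1_D)$, so
$$2\int_D\sigma f\,dt=\int_{-H}^H\sigma f\,dt\qquad(f\in\mathcal E_0).\tag{3}$$

Extend $\sigma$ by zero outside $[-1,1]$. For a polynomial $G$ of bounded degree, integration by parts gives
$$\int_{-H}^H\sigma Ge^{i\omega_jt}dt=\frac1{i\omega_j}\sum_{k=0}^r\big(\sigma(s_k-)-\sigma(s_k+)\big)G(s_k)e^{i\omega_jHs_k}+O\Big(\frac{\|G\|}H\Big).\tag{4}$$
Let $\zeta_j=ie^{-i\omega_jH}$. Applying (3) and (4) to the real and imaginary parts of $UGe^{i\omega_jt}$ yields
$$\int Ge^{i\omega_jt}d\mu=\frac{\bar\zeta_jG(1)+\zeta_jG(-1)}{2\omega_j}+O\Big(\frac{\|G\|}H\Big)\qquad(\deg G\le d).\tag{5}$$

## III. Main Results

It suffices to prove each asymptotic formula along some subsequence of any admissible sequence of horizons. We therefore pass to subsequences freely, and assume that $\zeta_j\to\zeta_j^\infty$ and $S_j\to S_j^\infty$. Throughout this section the frequencies are rationally independent, which is automatic for $q=1$.

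We start with two auxiliary estimates.

### A. Concentration of the pulses

**Lemma 1.** *Let $B=\{t\in D:\sigma h>0\}$. Then $B\subset\{M<0\}$ and $\beta\le C(1+|B|)/H$.*

*Proof.* The inclusion follows from $\sigma m=|U|M+\sigma h$. For the estimate we may assume $r\ge2$. By (3), (4) and (F3),
$$\Big|\int_D\sigma h\,dt\Big|\le C\beta,\qquad\text{and hence}\qquad\int_D|h|\,dt\le C\beta(1+|B|).\tag{6}$$

A polynomial of degree at most $r-2$ is determined by its values at $s_1,\dots,s_{r-1}$. So at one of these points the function
$$h_k(t)=Q(s_k)+\sum_j\operatorname{Re}(R_j(s_k)e^{i\omega_jt})$$
has a coefficient of modulus at least $c\beta$. Fix a small $c_0>0$. Let $I$ be an interval of length $l\in[1,c_0H]$ with endpoint $Hs_k$, on the side where $\sigma Q(s_k)\le0$. Then $\int_I\sigma h_k\le C\beta$, while $\int_I|h_k|\ge c\beta l$ by (F2).

On $I$, both $|m-h|$ and $|m-h_k|$ are at most $Cl/H$. Therefore
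$$c\beta l-C\beta\le\int_I(\sigma h_k)_-\le\int_D|h|+\frac{Cl^2}H\le C\beta(1+|B|)+\frac{Cl^2}H.$$
Take $l$ to be a sufficiently large constant multiple of $1+|B|$. This gives $\beta\le Cl/H$. If this $l$ exceeds $c_0H$, the claim follows from $\beta\le C$. ∎

**Lemma 2.** *Suppose that $|\cos H|$ is bounded away from zero. Then*
$$\beta\to0,\qquad Y\to0,\qquad\mu(D)\to1,\qquad\int|M|\,d\mu\to0.$$
*Moreover, $\sum_j|S_j^\infty|\le1$ on $[-1,1]$ and $S_1^\infty(1)=\zeta_1^\infty$.*

*Proof.* Taking $f=m-U$ in (3) gives $\int_D(|m|+|U|)\,dt\le C$. The zeros of $U$ are simple, so $|D|\le C\sqrt H$. Lemma 1 now gives $\beta\to0$.

Next,
$$\int_{-H}^H|U|M_-\,dt\le\int_D|m|\,dt+2H\beta=o(H).$$
Divide by $H$ and use (F4). It follows that $1-\sum_j\operatorname{Re}(S_j^\infty(s)e^{i\phi_j})\ge0$ for all $s\in[-1,1]$ and all phases. Thus $\sum_j|S_j^\infty|\le1$, and $M\ge-o(1)$ uniformly. By (6),
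$$\int M\,d\mu=-\int_D|m|\,dt-\int_D\sigma h\,dt\le C\beta.$$
Hence $\int|M|\,d\mu\to0$.

Taking $G=S_j$ in (5) now gives
$$\mu(D)=\sum_j\omega_j^{-1}\operatorname{Re}\big(\bar\zeta_jS_j(1)\big)+o(1)\le1+o(1).\tag{7}$$
On the other hand, take $j=1$ and $G=\sin H+is\cos H$. Then $G(1)=\zeta_1$ and $|G|^2=1-(1-s^2)\cos^2H$, so
$$1-o(1)\le\int|G|\,d\mu\le\mu(D)-cY.$$
Thus $Y\to0$ and $\mu(D)\to1$. Since $\omega_j>1$ for $j\ge2$, equality in the limit of (7) forces $S_1^\infty(1)=\zeta_1^\infty$. ∎

### B. Counting the pulses near the endpoints

Let $\langle\cdot\rangle$ denote the mean over $(\phi_2,\dots,\phi_q)\in[0,2\pi)^{q-1}$. For a function
$$X(\phi)=\gamma_1+\sum_{j\ge2}\operatorname{Re}(\gamma_je^{i\phi_j}),\qquad\gamma_1\in\mathbb R,$$
consider the equations
$$\langle X_+^{3/2}\rangle=1,\qquad\langle X_+^{3/2}e^{i\phi_j}\rangle=\omega_1/\omega_j\quad(j\ge2).\tag{8}$$

There is at most one solution. Indeed, two solutions satisfy $\langle(X_+^{3/2}-\tilde X_+^{3/2})(X-\tilde X)\rangle=0$, so they agree on the nonempty open set $\{X>0\}$, and hence everywhere. The symmetry $\phi\mapsto-\phi$ then shows that the $\gamma_j$ are real. Existence is part of the next result. Define
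$$\Gamma=\langle X_+\rangle.$$
For $q=1$ we have $X=\Gamma=1$.

**Proposition 1.** *In the setting of Lemma 2, suppose that $S_j^\infty=0$ for $j\ge2$, and that the derivative $\kappa$ of $|S_1^\infty(s)|$ at $s=1$ is positive. Put*
$$\Lambda=\Big(\frac{9\pi^2H}{32\kappa}\Big)^{1/3}.$$
*Then (8) has a solution. For every sufficiently small fixed $\delta>0$, the number of switches with $|s|>1-\delta$ is asymptotic to*
$$\frac{2\Gamma\Lambda}\pi=\Gamma\Big(\frac{9T}{8\pi\kappa}\Big)^{1/3}.$$
*If $q=1$, then also*
$$\int_{s>1-\delta}(1-s^2)\,d\mu\sim\frac{2\Lambda}{5H}.\tag{9}$$

*Proof.* Choose $\delta$ so that $U>0$ and $0<|S_1^\infty|<1$ on $[1-\delta,1)$. Let $D_+=D\cap\{s>1-\delta\}$, and define $e^{i\phi_j(t)}=\zeta_je^{i\omega_jt}$. In this region,
$$\frac mP=1-\rho(s)\cos\theta-\sum_{j\ge2}\operatorname{Re}\big(z_j(s)e^{i\phi_j}\big),\qquad\rho=\Big|\frac{F_1}P\Big|,\quad\theta=t+\arg\Big(-\frac{F_1}P\Big).\tag{10}$$
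Here $\rho\to|S_1^\infty|$ and $z_j\to0$, together with their derivatives in $s$.

Consequently, $m\le0$ is possible only where $1-s=o(1)$ and $\theta$ is within $o(1)$ of $2\pi\mathbb Z$. In particular $U\to1$ on $D_+$. Lemma 2, symmetry, and (5) with $G=(1+s)/2$ give
$$|D_+|\to\frac12,\qquad\int_{D_+}e^{i\phi_j}dt\to\frac1{2\omega_j}.\tag{11}$$

Let $H\ge t_0>t_1>\cdots$ be the times at which $\theta\in2\pi\mathbb Z$, and put
$$\varepsilon=H^{-1}+|\rho(1)-1|+\sum_{j\ge2}|z_j(1)|.$$
Then $\varepsilon\to0$, and only indices $k=o(H)$ matter. Near $t_k$, the second time derivative of $m/P$ is $\cos\theta+o(1)$. Its first derivative at $t_k$ is $O(\varepsilon+k/H)$. Thus its local minimum near $t_k$ is $-\Delta_k$, where
$$\Delta_k=\rho(1)-1+\sum_{j\ge2}\operatorname{Re}\big(z_j(1)e^{i\phi_j(t_k)}\big)-\frac{2\pi\kappa k}H+o\Big(\varepsilon+\frac kH\Big)+O\Big(\frac1H\Big).$$
If $\Delta_k\le0$, there is no pulse near $t_k$. Otherwise there is exactly one, of length $(1+o(1))\,2\sqrt{2\Delta_k}$. At most one pulse is cut by the endpoint $H$, and it is negligible.

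Pulses therefore occur only for $k\le C\varepsilon H$, and each has length at most $C\sqrt\varepsilon$. By (11), $H\varepsilon^{3/2}\ge c$, so $\varepsilon H\to\infty$. Along a subsequence, uniformly for $k\le C\varepsilon H$,
$$\frac{\Delta_k}\varepsilon=\hat X(\phi(t_k))-\frac{2\pi\kappa k}{\varepsilon H}+o(1),\tag{12}$$
where $\hat X\not\equiv0$ has the same form as $X$.

We claim that $\max\hat X>0$. It is nonnegative because pulses exist. If it were zero, then $\hat X$ would depend on some $\phi_j$, and (12) would force $e^{i\phi_j}$ to converge to a constant uniformly on $D_+$. This contradicts (11), since $\omega_j>1$.

For $k\le C\varepsilon H$ we have $t_k=t_0-2\pi k+o(1)$. By (F4) and (12), the number of pulses in $D_+$ is asymptotic to
$$\frac{\varepsilon H}{2\pi\kappa}\langle\hat X_+\rangle.$$
Similarly, for $g=1$ or $g=e^{i\phi_j}$,
$$\int_{D_+}g\,dt=\frac{2\sqrt2}{3\pi\kappa}H\varepsilon^{3/2}\big(\langle\hat X_+^{3/2}g\rangle+o(1)\big).$$

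The prefactor in this formula equals $\frac12(\varepsilon H/\kappa\Lambda)^{3/2}$. Comparison with (11) shows that $\varepsilon H/(\kappa\Lambda)$ has a positive finite limit, and that $\hat X$ multiplied by this limit solves (8). Hence $D_+$ contains $(1+o(1))\Gamma\Lambda/(2\pi)$ pulses. Each gives two switches, and the other endpoint contributes equally.

Finally, let $q=1$. Under the normalized length measure on $D_+$, the variable $y=(H-t)/\Lambda$ is bounded and has limiting density $\frac32\sqrt{1-y}$ on $[0,1]$. This density has mean $2/5$. Since $|D_+|\to1/2$ and $1-s^2\sim2\Lambda y/H$, we obtain (9). ∎

### C. Several frequencies

**Theorem 1.** *Let (1) be controllable and satisfy (2) with $d=1$ and rationally independent frequencies. If $T\to\infty$ with $|\cos(\omega_1T/2)|$ bounded away from zero, then*
$$N(T)\sim\Gamma\left(\frac{9\,\omega_1T}{8\pi\cos^2(\omega_1T/2)}\right)^{1/3}.$$
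*The constant $\Gamma$ depends only on the frequency ratios. It equals $1$ for $q=1$, and $0<\Gamma<1$ for $q\ge2$.*

Thus, at equal long durations in this range, a maneuver that must also bring higher modes to rest uses fewer switches.

*Proof.* By Lemma 2 and symmetry, $S_j^\infty(\pm1)=0$ for $j\ge2$. These polynomials have degree at most one, so they vanish. Likewise
$$S_1^\infty=\lim(\sin H+is\cos H),\qquad\kappa=\lim\cos^2H.$$
Proposition 1 counts the switches with $|s|>1-\delta$.

On $|s|\le1-\delta$ we have $M\ge c$. Hence $B$ lies in the two end regions, and $|B|=O(1)$ by (11). Lemma 1 gives $\beta=O(1/H)$. A zero of $m$ with $|s|\le1-\delta$ therefore satisfies $|U|\le C/H$. Such times lie in $r-1$ intervals of bounded length, which contain $O(1)$ zeros by (F1).

For $q\ge2$, (8) shows that $X_+$ is not constant. Jensen's inequality gives $0<\langle X_+\rangle<\langle X_+^{3/2}\rangle^{2/3}=1$. ∎

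**Remark 1.** The identity $|x|=\frac2\pi\int_0^\infty(1-\cos xy)y^{-2}dy$ gives
$$\Gamma=\frac{\gamma_1}2+\frac1\pi\int_0^\infty\Big(1-\cos(\gamma_1y)\prod_{j\ge2}J_0(\gamma_jy)\Big)\frac{dy}{y^2},$$
where $J_0$ is the Bessel function. This is an analogue of the Bohl–Weyl–Wintner formula used in [1].

### D. One frequency of arbitrary multiplicity

For $d\ge2$, the endpoint values no longer determine $S_1^\infty$. We will show that the optimal control selects the solution of a Markov-type problem: it maximizes the slope of $|S|$ at the endpoint. We first solve that problem by the classical device of a positive quadrature formula.

Let $d\ge2$, and let $\zeta$ be a unimodular number that is neither real nor purely imaginary. Let $\mathcal K$ be the set of complex polynomials $S$ of degree at most $d$ such that
$$S(1)=\zeta,\qquad |S(s)|\le1\quad\text{and}\quad S(-s)=\overline{S(s)}\quad\text{on }[-1,1].$$
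A probability measure $\nu$ on $[-1,1]$ *balances* $S\in\mathcal K$ if it is supported on $\{|S|=1\}$ and $\int g\bar S\,d\nu=0$ for every complex polynomial $g$ of degree at most $d-2$.

Put $a=|\operatorname{Re}\zeta|$ for even $d$ and $a=|\operatorname{Im}\zeta|$ for odd $d$. With $a'=\pm\sqrt{1-a^2}$, define
$$V=a\mathsf T_{d-1}+s\mathsf U_{d-2},\qquad Z=(as+ia')\mathsf T_{d-1}-(1-s^2)\mathsf U_{d-2}.$$
Then $Z(1)=a+ia'$ and $Z(-s)=(-1)^d\overline{Z(s)}$. Let $S_*=\pm Z$ for even $d$ and $S_*=\pm iZ$ for odd $d$. Choose this sign and that of $a'$ so that $S_*(1)=\zeta$.

**Lemma 3.** *The polynomial $V$ has $d-1$ simple zeros in $(-1,1)$, and*
$$1-|S_*|^2=(1-s^2)V^2.\tag{13}$$
*If $\nu$ balances some $S\in\mathcal K$, then $S=S_*$ and $\nu(\{1\})>0$. If in addition $d$ is even, then*
$$\frac{\nu(\{0\})}{\nu(\{1\})}=\frac{2a(d-1+a)}{1+(d-1)a}.\tag{14}$$

*Proof.* For $s=\cos\psi$,
$$\operatorname{Re}Z+iV\sin\psi=e^{i\psi}\big(a\cos(d-1)\psi+i\sin(d-1)\psi\big),\qquad\operatorname{Im}Z=a'\cos(d-1)\psi.$$
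This proves (13), so $S_*\in\mathcal K$. The argument of the first expression increases strictly from $0$ to $d\pi$ as $\psi$ runs through $[0,\pi]$. Hence $W=(1-s^2)V$ has $d+1$ simple zeros $1=x_0>\dots>x_d=-1$, and $\operatorname{Re}Z$ alternates in sign at them.

We have $sZ=(a+ia's)\mathsf T_{d-1}-W$, and $Z(0)$ is real whenever $W(0)=0$. Therefore
$$Z(x_k)=\alpha_k(a+ia'x_k),$$
with real $\alpha_k$ of alternating sign. The divided difference $\sum_kf(x_k)/W'(x_k)$ vanishes when $\deg f\le d-1$. Taking $f=(a-ia's)g$, we see that weights proportional to
$$|\alpha_kW'(x_k)|^{-1}\tag{15}$$
balance $S_*$.

Now let $\nu$ balance $S\in\mathcal K$. Since $\zeta$ is not real, $S$ is not constant. The nonzero polynomial $1-|S|^2$ has degree at most $2d$, vanishes at $\pm1$, and is nonnegative between them. It thus has at most $d-1$ distinct zeros in $(-1,1)$. If $\nu$ gave no mass to $\{\pm1\}$, we could interpolate $g=S$ on its support and obtain $\int g\bar S\,d\nu=1$. So $\nu(\{\pm1\})>0$.

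Write $\kappa(S)=\operatorname{Re}(\bar\zeta S'(1))$. For $\tilde S\in\mathcal K$, take $g=(S-\tilde S)/(1-s^2)$. At interior points of the support of $\nu$, we have $\operatorname{Re}(g\bar S)\ge0$, with equality only where $\tilde S=S$. At $\pm1$,
$$\operatorname{Re}(g\bar S)=\tfrac12\big(\kappa(\tilde S)-\kappa(S)\big).$$
Hence $\kappa(\tilde S)\le\kappa(S)$.

Apply this comparison to the pairs $(S,S_*)$ and $(S_*,S)$. Equality holds, so $S=S_*$ at all $d+1$ nodes. Thus $S=S_*$.

It remains to identify $\nu$. The vector $(\nu(\{x_k\})\overline{Z(x_k)})_k$ annihilates polynomials of degree at most $d-2$. It therefore equals $(f(x_k)/W'(x_k))_k$ for some $f$ of degree at most one. The polynomial $(a+ia's)f(s)$ is then real at $d+1\ge3$ real points, so its coefficients are real. Since $aa'\ne0$, $f$ is a multiple of $a-ia's$. Thus $\nu$ has the weights (15).

At $s=1$ we have $\alpha_0=1$ and $|W'(1)|=2(d-1+a)$. For even $d$, the node $0$ has $|\alpha_k|=1/a$ and $|W'(0)|=1+(d-1)a$. This gives (14). ∎

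We can now state the main theorem. For $r,d\ge1$, let $\mathcal A$ consist of $0$, $1$, and those $a\in(0,1)$ for which $a\mathsf T_{d-1}+s\mathsf U_{d-2}$ vanishes at a nonzero root of $\mathsf U_{r-1}$. Each root excludes at most one value, because $\mathsf T_{d-1}$ and $\mathsf U_{d-2}$ have no common zero. Thus $\mathcal A$ is finite, and $\mathcal A=\{0,1\}$ if $r\le2$ or $d=1$.

**Theorem 2.** *Let (1) be controllable with characteristic polynomial $\lambda^r(\lambda^2+\omega^2)^{r+d}$, where $r,d\ge1$ and $\omega>0$. Write*
$$\sin\frac{\omega T+d\pi}2=\tau a,\qquad a\ge0,\quad\tau=\pm1.$$
*If $T\to\infty$ with $a$ bounded away from $\mathcal A$, then*
$$N(T)\sim K\left(\frac{9\,\omega T}{8\pi(d-1+a)^2}\right)^{1/3}.$$
*Here $K=1$ if $r$ or $d$ is odd. If both are even, then*
$$K=1+\frac{8a(d-1+a)}{5\,\xi_\tau\,(1+(d-1)a)},$$
*where $\xi_1=0.567\ldots$ and $\xi_{-1}=1.146\ldots$ are the positive roots of $e^{-\xi}=\xi$ and $e^{\xi}=\xi+2$, respectively.*

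The extra term in $K$ counts a third cluster of switches, located at the midpoint of the maneuver.

*Proof.* The case $d=1$ is contained in Theorem 1, so let $d\ge2$. Drop the index $j=1$. Along our subsequence, let $a$ and $\tau$ denote their limits, and use Lemma 3 with $\zeta=\zeta^\infty=\lim(\sin H+i\cos H)$. The two definitions of $a$ agree. Lemma 2 applies and gives $S^\infty\in\mathcal K$.

Since $|S^\infty|\le1$, for each fixed small $\eta\ge0$ we have
$$|\{t\in I:M\le\eta\}|\le C\sqrt\eta+o(1),\tag{16}$$
uniformly over unit intervals $I\subset[-H,H]$.

*Step 1: $HY\to\infty$.* Fix $l\ge1$ and a small $\eta>0$. By (16), the $\mu$-mass within distance $l$ of $\pm H$ is at most
$$\eta^{-1}\int|M|\,d\mu+Cl\sqrt\eta+o(1).$$
Letting $H\to\infty$ and then $\eta\to0$ shows that this mass tends to zero. Hence $\liminf HY\ge l$, and $l$ is arbitrary.

*Step 2: $H\beta^2=o(Y)$.* We may assume $r\ge2$. Fix $k\ge1$ and let $l=k\sqrt{HY}$. Then $l\to\infty$ and $l=o(H)$. Fix a small $\delta>0$, and split $B$ into three parts.

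- The part within distance $l$ of $Hs_1,\dots,Hs_{r-1}$ has measure $o(l)$, by (16) and $B\subset\{M<0\}$.
- The part with $|s|>1-\delta$ has measure $O(1)$, because $|U|\ge c$ there.
- On the rest, $(1-s^2)|U|\ge cl/H$, so its measure is at most $CHY/l$.

Thus $\limsup|B|/\sqrt{HY}\le C/k$ for every $k$. Lemma 1 gives the claim.

*Step 3: $S^\infty=S_*$.* Consider the probability measures $d\nu_H=(1-s^2)\,d\mu/Y$. On $D\cap\{M\ge\eta\}$ we have $|U|\le\beta/\eta$. This set therefore has $\mu$-mass at most $CH\beta^2/\eta^2=o(Y)$, for each fixed $\eta>0$. Also,
$$|e^{it}-\bar S|^2=2M+|S|^2-1\le2M+o(1).$$
It follows that $e^{it}-\overline{S^\infty(s)}\to0$ in $\nu_H$-probability.

Let $\nu$ be a weak limit of the distribution of $s$ under $\nu_H$. It is supported on $\{|S^\infty|=1\}$. For $\deg g\le d-2$, equation (5) with $G=(1-s^2)g$ and Step 1 give
$$\int g\,\overline{S^\infty}\,d\nu=\lim\int ge^{it}\,d\nu_H=0.$$
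Thus $\nu$ balances $S^\infty$, and Lemma 3 gives $S^\infty=S_*$.

By (13), $\kappa=V(1)^2=(d-1+a)^2$. Proposition 1 now counts the switches near the endpoints. Moreover, (9) and $\nu(\{1\})>0$ give
$$Y\asymp H^{-2/3},\qquad\text{and hence}\qquad H\beta=o(H^{1/6}).$$

*Step 4: Interior points.* Outside fixed small neighborhoods of the zeros of $(1-s^2)UV$, we have $\sigma m\ge c$, so there are no switches.

Near a zero of $U$ that is not a zero of $V$, we have $M\ge c$. A zero of $m$ there satisfies $|U|\le C\beta$. By (F1), there are $O(1+H\beta)=o(H^{1/6})$ such zeros.

Near a zero of $V$ that is not a zero of $U$, write $m/P=1-\rho\cos\theta$ as in (10). By (13), $\rho''(s)\le-c$ there. The zeros of $m$ lie in the time interval $\{\rho\ge1\}$. Call its length $l$. On its middle half, $\rho-1\ge cl^2/H^2$. If $l$ exceeds a suitable constant, the interval contains at least $cl$ pulses of length at least $cl/H$, so $l^2/H\le CY$. Thus $l=O(H^{1/6})$, and (F1) gives $O(H^{1/6})$ zeros.

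Since $a\notin\mathcal A$, the only possible common zero of $U$ and $V$ is $0$. It occurs exactly when $r$ and $d$ are both even. The theorem is proved in all other cases.

*Step 5: The size of the central cluster.* Let $r$ and $d$ be even, so that $S_*(0)=\tau$. Let $\mu_0$ be the $\mu$-mass of a small fixed neighborhood of $s=0$. By (9) and (14),
$$\mu_0\sim\frac{4a(d-1+a)}{5(1+(d-1)a)}\,\frac\Lambda H.\tag{17}$$

We work in this neighborhood, with $t>0$. The polynomial $P$ is odd and has the sign of $U$ there, and $F(0)$ is purely imaginary. Therefore
$$\frac mP=1-\operatorname{Re}(we^{it}),\qquad w=-\frac FP=\tilde S(s)-\frac{i\xi_H}t,$$
where $\xi_H$ is real and $\xi_H=o(H)$. The function $\tilde S$ is analytic near $0$, converges to $S_*$ with all derivatives, and satisfies $\tilde S(-s)=\overline{\tilde S(s)}$ for real $s$.

As before, put $\rho=|w|$ and $\theta=t+\arg w$. Then $\rho^2=\xi_H^2/t^2+\chi(s)$, where $\chi$ is even and converges to $|S_*|^2$ with all derivatives. By (13), $-\chi'(s)\asymp s$. So $\rho$ is decreasing, $\{\rho>1\}$ is an interval $(0,\Lambda_0)$ with $\Lambda_0=o(H)$, and on this interval
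$$\rho^2-1=\xi_H^2\Big(\frac1{t^2}-\frac1{\Lambda_0^2}\Big)+\chi_1(t)\frac{\Lambda_0^2-t^2}{H^2},\qquad\chi_1\asymp1.\tag{18}$$
Since $\mu_0\le C\Lambda_0^2/H$, (17) gives $\Lambda_0\to\infty$.

Let $D_0=D\cap(0,\Lambda_0)$. Apply (3) to $G\sin t$, where $G=(1-s^2)U/s$ is an even polynomial of degree $r$. By (4), the right side is $2\sigma(0+)G(0)+o(1)$. On the left, the noncentral part of $D$ contributes $O(Y)$. Replacing $G$ by $G(0)$ in the central part also costs $O(Y)$. By symmetry,
$$\int_{D_0}\sin t\,dt\to\frac12.\tag{19}$$

Put $\eta_H=|\xi_H|+\Lambda_0^2/H$. On $D_0$ we have $\rho\cos\theta>1$, so (18) gives
$$|\sin t|\le|\sin\theta|+|\sin\arg w|\le\sqrt{\rho^2-1}+|\operatorname{Im}w|\le C\eta_H/t.\tag{20}$$
The integral of $|\sin t|$ over $\{t>0:|\sin t|\le C\eta/t\}$ is finite, since the part near $k\pi$ contributes $O(\eta^2/k^2)$. It tends to zero with $\eta$. Hence (19) implies $\eta_H\ge c$.

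On $[\Lambda_0/2,3\Lambda_0/4]$, equation (18) now gives $\rho^2-1\ge c/\Lambda_0^2$. Also $\dot\theta=1+O(1/t)$, because $|\dot w|\le C|w|/t$ wherever $\rho>1$. The part of $D_0$ in this interval therefore has length at least $c$. Thus $\mu_0\ge c\Lambda_0/H$, and (17) gives $\Lambda_0=O(H^{1/3})$.

It follows that $\Lambda_0^2/H\to0$ and $|\xi_H|\ge c$. Uniformly on $(0,\Lambda_0)$,
$$\rho^2-1=(1+o(1))\,\xi_H^2\big(t^{-2}-\Lambda_0^{-2}\big),\qquad\operatorname{Im}w=-\frac{\xi_H+o(1)}t.\tag{21}$$

*Step 6: The count in the central cluster.* At $t=\Lambda_0$, we have $(\operatorname{Re}w)^2\le1-c/\Lambda_0^2$. The even function $\operatorname{Re}w=\operatorname{Re}\tilde S$ varies by only $O(\Lambda_0^2/H^2)=o(\Lambda_0^{-2})$ on $(0,\Lambda_0)$. Hence $|\operatorname{Re}w|<1$ throughout this interval. Since
$$m/P=1-\operatorname{Re}w\,\cos t+\operatorname{Im}w\,\sin t,$$
we conclude that $\xi_H\sin t>0$ on $D_0$. By (19), $\xi_H>0$.

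If $\xi_H\to\infty$ along a subsequence, every point of $(0,\pi)$ eventually belongs to $D_0$. Fatou's lemma then contradicts (19). So we may assume that $\xi_H\to\xi\in(0,\infty)$. By (19), (20) and dominated convergence,
$$\Phi_\tau(\xi):=\int_{\{t>0:\ t(1-\tau\cos t)<\xi\sin t\}}\sin t\,dt=\frac12.\tag{22}$$
The Appendix shows that this forces $\xi=\xi_\tau$.

Fix a large $t_*$. On $[t_*,\Lambda_0]$ we have $w=\tau+o(1)+O(1/t)$, and the first two time derivatives of $w$ are $O(1/t)$. So $m/P$ is strictly convex near the times at which $\theta\in2\pi\mathbb Z$, negative at those times when $t<\Lambda_0$, and positive away from them. There is thus exactly one pulse per period. Counting both signs of $t$, and using (F1) on $[-t_*,t_*]$, the central cluster has $(1+o(1))\,2\Lambda_0/\pi$ switches.

The endpoints of each pulse satisfy $|\tan\theta|=\sqrt{\rho^2-1}$. By (21), its length is
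$$\big(1+o(1)+O(1/t_*)\big)\,2\xi_\tau\sqrt{t^{-2}-\Lambda_0^{-2}}$$
for some $t$ in the pulse. Sum these lengths with the weight $|U|\sim t/H$. The interval $[-t_*,t_*]$ contributes only $O(t_*^2/H)$. Letting $H\to\infty$ and then $t_*\to\infty$ gives
$$\mu_0\sim\frac{2\xi_\tau}{\pi H}\int_0^{\Lambda_0}\sqrt{1-t^2/\Lambda_0^2}\,dt=\frac{\xi_\tau\Lambda_0}{2H}.$$
Comparison with (17) gives $\Lambda_0/\Lambda\to K-1$. Therefore $N(T)\sim2(\Lambda+\Lambda_0)/\pi\sim2K\Lambda/\pi$, as claimed. ∎

## IV. An Application

Consider a linearized crane with trolley position $y$ and load position $z$, in which the trolley velocity is bounded:
$$\dot y=u,\qquad\ddot z=\omega^2(y-z),\qquad|u|\le1.$$
A control moves the crane from rest to rest over a distance $L$ exactly when $\int u\,dt=L$ and $\int ue^{i\omega t}dt=0$.

To make the residual vibration insensitive to errors in $\omega$ up to order $d$, one also requires
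$$\int t^ku(t)e^{i\omega t}dt=0,\qquad k=1,\dots,d$$
(see [6]–[8]). This is the moment problem of Section II with $r=q=1$. The table gives the asymptotic counts when $\omega T$ stays away from $\pi\mathbb Z$. The first row is the known case [4], and the others follow from Theorem 2.

| Order $d$ | Asymptotic number of switches |
|---|---|
| $0$ | $\omega T/\pi$ |
| $1$ | $(9\omega T/8\pi)^{1/3}\,\lvert\cos(\omega T/2)\rvert^{-2/3}$ |
| $2$ | $(9\omega T/8\pi)^{1/3}\,(1+\lvert\sin(\omega T/2)\rvert)^{-2/3}$ |
| $3$ | $(9\omega T/8\pi)^{1/3}\,(2+\lvert\cos(\omega T/2)\rvert)^{-2/3}$ |

For these horizons, requiring robustness lowers the order of the count from $T$ to $T^{1/3}$.

The same model shows that the phase restriction cannot be dropped. Take $d=\omega=1$ and an integer $k\ge1$. For $H\in[2\pi k+\pi/4,\,2\pi k+\pi/2]$, define $\vartheta\in(0,\pi/4)$ by
$$\sin H=(4k+2)\sin\vartheta,$$
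and let $u=\operatorname{sgn}(1-\cos t/\cos\vartheta)$ on $[-H,H]$.

This control is orthogonal to $\cos t$ by the choice of $\vartheta$, and to $\sin t$ and $t\cos t$ by parity. It is orthogonal to $t\sin t$ exactly when
$$H\cos H=(4k+2)\,\vartheta\cos\vartheta.$$
The right side lies in $(0,1]$. The left side exceeds $1$ at the left end of the range of $H$ and vanishes at the right end. So a solution exists.

At that horizon $u$ is orthogonal to $\mathcal E_0$, and is therefore time-optimal by Section II-A. It has $4k+2\sim T/\pi$ switches. Along these horizons, $\cos(T/2)=O(1/T)$.

## V. Discussion

For the systems and phases covered by Theorems 1 and 2, time-optimal rest-to-rest controls have switching density zero, although the oscillatory Jordan blocks are the largest ones. The boundary conditions keep the oscillatory part of the switching function just large enough to reach its polynomial part at a few places. The count is decided by the order of contact at those places. Since $L\asymp T^r$, a move over a distance $L$ takes on the order of $L^{1/(3r)}$ switches.

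We have not treated resonant frequencies, several frequencies with $d\ge2$, or additional damped modes. The behavior near the excluded phases also remains open. In the example of Section IV the count passes there from order $T^{1/3}$ to order $T$, and a formula valid uniformly across this transition would be of interest.

## Appendix: Evaluation of the integral (22)

The function $\Phi_\tau$ is strictly increasing on $(0,\infty)$, because its domain of integration lies in $\{\sin t>0\}$ and grows with $\xi$. It therefore suffices to find a solution of (22) in $(0,2)$. For $0<\xi<2$, put
$$f_1(t)=t\sin\frac t2-\xi\cos\frac t2,\qquad f_{-1}(t)=\cos\frac t2-\frac\xi t\sin\frac t2.$$
The positive zeros of $f_\tau$ are simple, and consist of one point $t_k$ in each interval $(2\pi k,2\pi k+\pi)$, $k\ge0$.

The domain in (22) is the union of the intervals $(2\pi k,t_k)$ when $\tau=1$, and of the intervals $(t_k,2\pi k+\pi)$ when $\tau=-1$. In both cases,
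$$\Phi_\tau(\xi)=\sum_{k\ge0}(1-\tau\cos t_k)=\sum_{k\ge0}\frac{2\xi^2}{\xi^2+t_k^2}.$$

If $f_\tau(t)=0$ for a complex $t$, then $t^2$ is an eigenvalue of $-y''$ on $(0,\frac12)$. The boundary conditions are $y'(\frac12)=-\tau\xi y(\frac12)$, together with $y'(0)=0$ for $\tau=1$ or $y(0)=0$ for $\tau=-1$. These problems are self-adjoint, so $t^2$ is real. Direct substitution excludes zeros on the imaginary axis, using $\xi<2$ when $\tau=-1$.

Hadamard's factorization theorem now gives $f_\tau(t)=f_\tau(0)\prod_k(1-t^2/t_k^2)$. Consequently $\Phi_\tau(\xi)=i\xi f_\tau'(i\xi)/f_\tau(i\xi)$, that is,
$$\Phi_1(\xi)=\frac{1+\xi-e^{-\xi}}2,\qquad\Phi_{-1}(\xi)=\frac{e^\xi-1-\xi}2.$$
These equal $1/2$ at $\xi_1$ and $\xi_{-1}$ respectively, and both roots lie in $(0,2)$.
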